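\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{parametrization}{Parametrization}[section]
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sig}{sigmoid}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}

\title{Normalized SGDA learns the whole distribution\\ in GANs with many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized stochastic gradient descent ascent (nSGDA) is a simple model of how Adam trains generative adversarial networks (GANs). For a linear generator, a cubic discriminator and two modes in $\mathbb R^d$, Jelassi, Dobre, Mensch, Li and Gidel showed that nSGDA generates the direction of each mode with probability at least $1/\polylog(d)$. We strengthen this to a guarantee for the whole distribution, using the same networks, loss and update rule with different hyperparameters. For $K$ equally likely, nearly orthogonal modes, where $K$ may be polynomial in $d$, nSGDA reaches Wasserstein distance $\eps$ from the target after $\sqrt d\,\poly(K/\eps)$ single-sample steps from a random start. For unequal weights $p_k$, almost all outputs still point at modes, and mode $k$ receives the probability that $p_k^3|g_k|$ is maximal, for independent standard Gaussians $g_k$. We also determine how much correlation the method tolerates in this regime. With $m$ discriminator neurons the threshold is $m^{-1/2+o(1)}$, and just above it nSGDA itself suffers mode collapse.
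\end{abstract}

\section{Introduction}

GANs \cite{gan} are usually trained with adaptive optimizers such as Adam \cite{adam}. Jelassi et al.~\cite{jel} gave evidence that the benefit comes from the length of Adam's steps, and proposed nSGDA as a tractable substitute. They considered two modes in $\mathbb R^d$ with inner product $1/\polylog(d)$. Their main positive result \cite[Theorems 3.2 and B.2]{jel} is that the generator trained by nSGDA points at each mode with probability at least $1/\polylog(d)$. They contrast this with mode collapse under plain SGDA.

This guarantee allows almost every output to be noise. In its proof, each generator neuron follows one of $\log d$ discriminator neurons, selected at initialization, and only two of these find a mode. The lengths of the outputs are not matched to the data either. We therefore ask: \emph{can nSGDA learn the distribution itself, and for which data?} We give three answers.

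\begin{itemize}[leftmargin=*,itemsep=1pt]
\item Theorem~\ref{thm:law} treats up to $d^{\Omega(1)}$ modes, unequal weights and outliers. All but a vanishing fraction of the outputs point at modes, and we compute the share of each. For two equally likely modes, the bound $1/\polylog(d)$ becomes the optimal $1/2-o(1)$.
\item Theorem~\ref{thm:learn} shows that for equal weights the lengths also become correct, so that nSGDA learns the distribution in Wasserstein distance.
\item Theorem~\ref{thm:sharp} shows that our bound on the correlation between modes has the optimal exponent in terms of the discriminator's width.
\end{itemize}

Two observations drive the analysis. First, a neuron of a wide generator is typically not sampled until the discriminator has found all the modes. Its first normalized step then overwrites its initialization, and it never follows a noise neuron. Second, once the outputs are large, the generator pushes back on the discriminator. Normalization ensures that the loss from one pair of samples is covered by the gain from the swapped pair, for as long as the outputs are shorter than the data.

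\subsection{Related work}

\textbf{Learning guarantees for GANs.} The closest work is \cite{jel}, whose model we use. We know of no later improvement of its nSGDA theorem. Gradient methods are known to learn certain one-layer generators \cite{lei,kon}, and \cite{lidou} studies GANs through moment matching. Allen-Zhu and Li \cite{al21} prove a Wasserstein guarantee for a much richer class of targets. Their algorithm uses an SVD warm start, several purpose-built discriminators and a faster inner loop. Here there is one discriminator, the start is random, and updates are simultaneous. Other analyses concern failure of first-order training on mixtures \cite{lmps}, local convergence \cite{becker}, and solvable high-dimensional models \cite{bond}.

\textbf{Tensor power dynamics.} Power iteration on an orthogonal tensor $\sum_k\lambda_ku_k^{\otimes3}$, started at $g$, selects the largest $|\lambda_k\langle u_k,g\rangle|$ \cite{aghkt}. Our formula for the shares comes from this rule. The idea that a small initial lead decides a race of quadratic growth appears in \cite{al20,jel}; see also \cite{ge,ren}. We prove the normalized, perturbed version that we need. Attraction to the average of correlated directions is studied for multi-index models in \cite{sim}. Our threshold arises from competition between neurons and depends on the width.

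\textbf{Normalized gradient descent.} The analyses in \cite{hazan,cut} give optimization guarantees for minimization. Our conclusions concern the generated distribution.

\subsection{Background}

\textbf{Objective.} A generator $G_{\mathcal V}$ minimizes, and a discriminator $D_{\mathcal W}$ maximizes, the expectation over $X\sim p_{data}$ and $z\sim p_z$ of
\[
L(X,z)=\log D_{\mathcal W}(X)+\log\bigl(1-D_{\mathcal W}(G_{\mathcal V}(z))\bigr).
\]

\textbf{SGDA and nSGDA.} Each step draws one fresh independent pair $(X,z)$ and computes the gradients $\mathbf g_{\mathcal W},\mathbf g_{\mathcal V}$ of $L$. With $\dir(x)=x/\|x\|$ and $\dir(0)=0$, the nSGDA update is
\[
\mathcal W\leftarrow\mathcal W+\eta_D\dir(\mathbf g_{\mathcal W}),\qquad
\mathcal V\leftarrow\mathcal V-\eta_G\dir(\mathbf g_{\mathcal V}).
\]
SGDA is the same update without $\dir$.

\section{What distribution does nSGDA learn?}

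\paragraph{Notation.} Vector norms are Euclidean and matrix norms are Frobenius. Fix $\theta\in(0,1/4]$ and a sufficiently small constant $c=c(\theta)>0$. The discriminator width $m$ is any integer with $m_0(\theta)\le m\le d^{1/24}$, where $m_0$ is sufficiently large. Put
\[
R=m^c,\qquad \eps=1/R,\qquad \gamma=m^{-1/2-\theta}.
\]
``With high probability'' (w.h.p.) means with probability $1-O(\eps)$ over the initialization and the training samples.

\subsection{Setting}

\begin{assumption}[$p_{data}$ structure]\label{a:data}
We have $p_{data}=\sum_{k=1}^Kp_k\delta_{u_k}+p_0\,p_{out}$, where $p_k\ge1/R$ for $k\in[K]$, $p_0\le\gamma$, and $p_{out}$ is an arbitrary distribution. The modes $u_k$ are unit vectors with $|\langle u_k,u_l\rangle|\le\gamma$ for $k\ne l$.
\end{assumption}

\begin{assumption}[$p_z$ structure]\label{a:lat}
The latent vector lies in $\{0,1\}^{m_G}\setminus\{0\}$. For every $j$,
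\[
\pi_j:=\Pr[z=e_j]\in\Bigl[\frac1{Rm_G},\frac R{m_G}\Bigr],\qquad \Pr[z_j=1,\ z\ne e_j]\le\frac\gamma{m_G}.
\]
\end{assumption}

For a suitable polylogarithmic $m$, these assumptions contain those of \cite{jel}. The occasional sample $u_1+u_2$ allowed there is covered by $p_{out}$. The networks are
\[
G_{\mathcal V}(z)=\sum_{j=1}^{m_G}z_jv_j,\qquad D_{\mathcal W}(x)=\sig(f(x)),\qquad f(x)=a\sum_{i=1}^m\langle w_i,x\rangle^3+\lambda b,
\]
with $\lambda\in[0,d^{-1/2}]$ fixed. All of $a,b,w_i,v_j$ are trained.

\begin{parametrization}\label{par}
Let $\sigma=m^{-6}d^{-1/2}$.
\begin{itemize}[label=--,itemsep=1pt]
\item \textbf{Step-sizes:} $\eta_D=\sigma/m$, and $\eta_G\in(0,m^{-1/4}]$ is arbitrary.
\item \textbf{Initialization:} $b^{(0)}=0$, and $a^{(0)}$ is any number with $1/m\le|a^{(0)}|\le1$. Independently, $w_i^{(0)}\sim\mathcal N(0,\sigma^2I)$ and $v_j^{(0)}\sim\mathcal N(0,\sigma_G^2I)$, with $\sigma_G=m^{1/4}\eta_G/d$.
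\item \textbf{Over-parametrization:} $m_G=\lceil m^3\sqrt d\,\rceil$.
\item \textbf{Number of iterations:} $T_1=\lceil m^{1/8}m_G\rceil$ or $T_2=\lfloor(1-\eps/2)m^{1/4}m_G\rfloor$.
\end{itemize}
\end{parametrization}

These hyperparameters differ from those of \cite{jel}. The generator is wider, the $w_i^{(0)}$ are shorter by a factor $m^6$, and $\eta_G$ may exceed $\eta_D$. For $\eta_G=m^{-1/4}$, the generator's initialization is the same as theirs.

\subsection{Main results}

We first record that plain SGDA makes no progress within the same budget. This is only a statement about speed, and it does not extend the SGDA collapse theorem of \cite{jel}.

\begin{proposition}[SGDA stalls]\label{p:sgda}
Let Assumption~\ref{a:data} hold with $p_0=0$, let $z$ be one-hot, and initialize as above with $\sigma_G=1/d$. W.h.p., SGDA with any step-sizes at most $\eta$ satisfies $\|G^{(t)}(z)\|\le3/\sqrt d$ for all such $z$ and all $t\le m^5\sqrt d/\eta$.
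\end{proposition}

For independent standard Gaussians $g_1,\dots,g_K$, define
\[
q_k=\Pr\Bigl[\,p_k^3|g_k|=\max_{l\in[K]}p_l^3|g_l|\,\Bigr].
\]

\begin{theorem}[The share of each mode]\label{thm:law}
Under Assumptions~\ref{a:data} and~\ref{a:lat} and Parametrization~\ref{par}, w.h.p.\ nSGDA satisfies
\[
\sum_{k=1}^K\Bigl|\Pr_{z\sim p_z}\bigl[\|\dir(G^{(T_1)}(z))-u_k\|\le\eps\bigr]-q_k\Bigr|\le\eps .
\]
\end{theorem}

The proof is in Appendix~\ref{s:law}. Since $\sum_kq_k=1$, at most an $\eps$ fraction of the outputs miss the modes. Equal weights give $q_k=1/K$. Unequal weights are distorted: for two modes $q_1=\frac2\pi\arctan(p_1^3/p_2^3)$, so a mode of weight $2/3$ receives about $92\%$ of the outputs.

\begin{theorem}[nSGDA learns the distribution]\label{thm:learn}
Suppose in addition that $p_1=\dots=p_K$, that $|m_G\pi_j-1|\le\gamma$ for all $j$, and that $\eta_G=m^{-1/4}$. Put $\tau_t=\eta_Gt/m_G$. Then w.h.p., for all $t\in[T_1,T_2]$ and $k\in[K]$,
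\[
\Pr_{z\sim p_z}\bigl[\|G^{(t)}(z)/\tau_t-u_k\|\le\eps\bigr]\ge\frac{1-\eps}K .
\]
Moreover, the law of $G^{(T_2)}(z)$ is within $1$-Wasserstein distance $\eps$ of $\frac1K\sum_k\delta_{u_k}$.
\end{theorem}

The proof is in Appendix~\ref{s:learn}. For a prescribed $K$ and accuracy $\eps$, one can take $m=\poly(K/\eps)$. The theorem then applies whenever $d\ge\poly(K/\eps)$ and the correlations are at most $1/\poly(K/\eps)$, and it uses $\sqrt d\,\poly(K/\eps)$ samples. The permitted correlation does not shrink with $d$.

\begin{theorem}[The correlation exponent is optimal]\label{thm:sharp}
Let $p_{data}$ be uniform on two unit vectors with $m^{-1/2+\theta}\le\langle u_1,u_2\rangle\le m^{-1/4}$, and let $z$ be uniform on $\{e_1,\dots,e_{m_G}\}$. Under Parametrization~\ref{par}, w.h.p.\ nSGDA satisfies
\[
\Pr_{z\sim p_z}\bigl[\|\dir(G^{(T_1)}(z))-\dir(u_1+u_2)\|\le\eps\bigr]\ge1-\eps .
\]
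\end{theorem}

This theorem and Proposition~\ref{p:sgda} are proved in Appendix~\ref{s:neg}.

\subsection*{Why does all the mass reach the modes?}

\textbf{Phase 1.} Almost every sampled generator neuron is still tiny. For each mode, the discriminator neurons run a race, which the neuron with the largest initial overlap wins. In units of $\sigma$, the race has length about $\sqrt m$, so the other modes disturb it by about $\gamma\sqrt m$. If this is small, different modes have different winners. If it is large, the first winner captures the other mode too.

\textbf{Phase 2.} The discriminator's cubic form is now nearly proportional to $\sum_kp_k^3\langle u_k,x\rangle^3$. The first update of a generator neuron acts as a tensor power iteration and makes its overlaps with the modes essentially nonnegative. The neuron then runs its own race among the modes, which mode $k$ wins with probability $q_k$.

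\textbf{Phase 3.} The outputs grow, with common length $\tau$. Let $y_k$ be the strength of the detector of mode $k$. A real $u_k$ paired with a fake $\tau u_l$ strengthens this detector by an amount proportional to $(1+\tau^6y_l^4/y_k^4)^{-1/2}$. The swapped pair weakens it by $(1+\tau^{-6}y_l^4/y_k^4)^{-1/2}$. For equal weights the two pairs are equally likely, so no detector is erased while $\tau\le1$.

\section{Conclusion}

In the model of \cite{jel}, nSGDA learns balanced distributions with many modes, distorts unequal weights by an explicit law, and has a correlation threshold set by the width. As in \cite{jel}, the guarantees hold at prescribed times, and we do not claim convergence to an equilibrium. We have not optimized the polynomial factors. It remains open whether other hyperparameters let nSGDA recover unequal weights.

\appendix

\section{Notations}

We write $x=y\pm r$ for $\|x-y\|\le r$. The symbol $\tO(r)$ denotes a quantity bounded by $R^Cr$, with $C$ an absolute constant independent of $c$. Since $c$ is chosen last, each factor $\tO(1)$ is smaller than any fixed positive power of $m$ used below. Note that $K\le R$ and $\log m=o(R)$. Powers and products of vectors are entrywise, and $x_{-i}$ is $x$ without entry $i$. We often use
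\begin{equation}\label{e:dir}
\|\dir(x)-\dir(y)\|\le\frac{2\|x-y\|}{\|y\|},\qquad \|\dir(x^2)-e_i\|\le\frac{2\|x_{-i}^2\|}{\|x^2\|}.
\end{equation}

Let $W_t$ be the matrix with rows $w_i^{(t)}$, and put
\[
x_k(t)=W_tu_k/\sigma,\quad \ell_t=\sigma+\eta_Dt,\quad t_*=\lceil m^{7/4}\rceil,\quad T_0=\lceil m_G/m\rceil,\quad \delta=m^{-1/2000}.
\]
At step $t$, let $k_t\in\{0,\dots,K\}$ be the component from which $X_t$ is drawn, and let $Y_t=G^{(t)}(z_t)$. The step \emph{activates} neuron $j$ if $(z_t)_j=1$. It is \emph{regular} if $k_t\ne0$ and $z_t$ is one-hot, which fails with probability at most $2\gamma$. Let $n_k(t)$ and $N_j(t)$ count the steps $s<t$ with $k_s=k$ and $z_s=e_j$, respectively. If $z_t=e_j$, let $\nu_t$ be the number of earlier activations of $j$. If $z_t$ is not one-hot, set $\nu_t=0$.

\paragraph{Gradient.} Put $\phi(x)=(Wx)^2x^\top$, $s_X=\sig(-f(X))$ and $s_Y=\sig(f(Y))$. Then
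\begin{equation}\label{e:grad}
\begin{gathered}
\mathbf g_W=3a\bigl(s_X\phi(X)-s_Y\phi(Y)\bigr),\qquad 3a\,\mathbf g_a=\langle W,\mathbf g_W\rangle,\\
\mathbf g_b=\lambda(s_X-s_Y),\qquad \mathbf g_{v_j}=-3az_js_YW^\top(WY)^2 .
\end{gathered}
\end{equation}
By the symmetry $(a,W)\mapsto(-a,-W)$, we assume $a^{(0)}>0$. While $a>0$, a step with $z=e_j$ therefore performs
\begin{equation}\label{e:gen}
v_j\leftarrow v_j+\eta_G\dir\bigl(W^\top(Wv_j)^2\bigr).
\end{equation}
In \cite{jel} the discriminator's gradient is divided by $|\mathbf g_a|+|\mathbf g_b|+\|\mathbf g_W\|$. Our proofs apply both to this norm and to the Euclidean one.

\section{Initialization and sampling conditions}

Averages $\bar\xi_t$ of i.i.d.\ variables $\xi\ge0$ form a reverse martingale. Doob's inequalities thus give
\begin{equation}\label{e:doob}
\Pr\Bigl[\sup_{t\ge1}\bar\xi_t\ge x\Bigr]\le\frac{\E\xi}x,\qquad
\Pr\Bigl[\sup_{t\ge t'}|\bar\xi_t-\E\xi|\ge x\Bigr]\le\frac{\operatorname{Var}\xi}{t'x^2}.
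\end{equation}

\begin{lemma}\label{l:init}
Whatever the correlations between the modes, the following hold w.h.p.
\begin{enumerate}[label=\textnormal{(G\arabic*)},itemsep=1pt]
\item $\|W_0\|\le2\sigma\sqrt{md}$, and $\|v_j^{(0)}\|\le\min\{2/\sqrt d,\eta_G/m\}$ for all $j$.
\item For each $k$, the entries of $x_k(0)$ lie in $[-R,R]$, and at least $m/100$ of them exceed $2$. The largest, with index $i_k$, exceeds all the others by at least $R^{-3}$.
\item $|n_k(t)-p_kt|\le m^{-1/4}t$ for all $k$ and $t\ge m$. For every $t$, at most $2R\gamma t$ of the first $t$ steps are irregular.
\item $\sum_{s<t}\nu_s\le R^2tT/m_G$ for $T\in\{T_0,T_1\}$ and all $t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $x_k(0)$ is standard Gaussian and $m_G\le d$. Standard tail bounds give (G1) and all of (G2) except the gap. Given that the second largest entry is $x\in[0,R]$, the largest is a Gaussian conditioned to exceed $x$, whose density is at most $x+1$. Hence the gap fails for some $k$ with probability $O(KR\cdot R^{-3})$. Property (G3) follows from \eqref{e:doob}. For (G4), use $\E\nu_s\le2Rs/m_G$ and apply Markov's inequality to $\sum_{s<T}\nu_s/(s+1)$.
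\end{proof}

All deterministic arguments below take place on this event. Probabilities are always computed without conditioning on it. An nSGDA step moves each of $a,b,W$ by at most $\eta_D$, and $\eta_DT_2\le2m^{-15/4}$. Also $\eta_DT_0\ge\sigma m\sqrt d$. Therefore, for $t\le T_2$,
\begin{equation}\label{e:apriori}
\ell_t,\|W_t\|\le m^{-3},\quad |b|\le\ell_t,\quad \tfrac1{2m}\le a\le2,\quad\text{and}\quad \|W_0\|\le2m^{-1/2}\eta_Dt\ \text{ if }t\ge T_0 .
\end{equation}

\section{Critical lemmas}

Both players will follow a recursion in some $\mathbb R^r$ of the form
\begin{equation}\label{e:race}
x_{n+1}=x_n+\mu_n\dir(x_n^2)+\zeta_n,\qquad \mu_n\in[0,1].
\end{equation}
Put $S_n=\sum_{s<n}\mu_s$, $E_n=\sum_{s<n}\|\zeta_s\|$ and $\Delta_n=\|x_n-S_ne_1\|$. In the next two lemmas, the conclusion at time $n$ uses only the steps before $n$, so they can be applied inside an induction.

\begin{lemma}[A large lead persists]\label{l:keep}
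Let $\Delta\ge1$ and $0\le\beta\le1/64$. Suppose that $\Delta_{n_0}\le\Delta$, $S_{n_0}\ge128\Delta$, and $E_n\le\beta S_n$ for $n\ge n_0$. Then $\Delta_n\le2\Delta+2\beta S_n\le S_n/2$ for $n\ge n_0$.
\end{lemma}

\begin{proof}
If the bound holds at time $s$, then $x_{s,1}\ge S_s/2$, and \eqref{e:dir} gives
\[
\|\dir(x_s^2)-e_1\|\le8\Delta_s^2/S_s^2\le64(\Delta^2/S_s^2+\beta^2).
\]
Moreover $\sum_{s\ge n_0}\mu_s/S_s^2\le2\sum_{s\ge n_0}\mu_s/(S_sS_{s+1})\le2/S_{n_0}$. By induction,
\[
\Delta_n\le\Delta+128\Delta^2/S_{n_0}+64\beta^2S_n+\beta S_n\le2\Delta+2\beta S_n.\qedhere
\]
\end{proof}

\begin{lemma}[A small lead wins]\label{l:race}
Let $H\ge200$, $M_0\ge1/H$ and $0\le\beta\le1/64$. Suppose that
\[
\|x_0\|_\infty\le H,\qquad x_{0,1}\ge M_0+1/H,\qquad x_{0,i}\le M_0\quad(i\ne1),
\]
and that either $M_0\ge1$ or $\min_ix_{0,i}\ge-M_0$. Let $n_0$ be the first $n$ with $S_n\ge\sqrt rH^{13}$. If $E_n\le H^{-6}$ for $n\le n_0$ and $E_n\le\beta S_n$ for $n\ge n_0$, then for all $n$,
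\[
x_{n,1}\ge1/H,\qquad \Delta_n\le2\sqrt rH^{12}+2\beta S_n .
\]
\end{lemma}

\begin{proof}
Consider first $n\le n_0$. Put $\alpha_n=\mu_n/\|x_n^2\|$, $L_n=x_{n,1}$ and $M_{n+1}=M_n+\alpha_nM_n^2+\|\zeta_n\|$. We claim that $x_{n,i}\le M_n$ for $i\ne1$. The inductive step is clear if $|x_{n,i}|\le M_n$. Since $x_{n,i}\ge x_{0,i}-E_n$ and $M_n\ge M_0+E_n$, the case $x_{n,i}<-M_n$ can occur only when $M_0\ge1$. In that case $x_{n+1,i}\le\|\zeta_n\|\le M_{n+1}$.

Define $\Psi(L,M)=\frac{L-M}{M(L+1)}$. If $L>M>0$ and $0\le\alpha L^2\le1$, then
\[
\frac{\Psi(L+\alpha L^2,M+\alpha M^2)}{\Psi(L,M)}
=\Bigl(1+\frac{\alpha L}{1+\alpha M}\Bigr)\Big/\Bigl(1+\frac{\alpha L^2}{L+1}\Bigr)\ge1,
\]
because $\alpha LM\le1$. On $\{L\ge M\ge1/H\}$, both partial derivatives of $\Psi$ are at most $H^2$ in absolute value. As $M_n$ increases, this region can be left only where $\Psi=0$. Hence
\[
\Psi(L_n,M_n)\ge\frac1{2H^3}-2H^2E_n\ge\frac1{4H^3}.
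\]
Thus $L_n>M_n\ge1/H$, and $M_n\le4H^3$ because $\Psi<1/M$. It follows that $|x_{n,i}|\le4H^3$ for $i\ne1$, and that $\sum_{s<n}\alpha_s\le M_n/M_0^2\le4H^5$. By \eqref{e:dir},
\[
\Delta_n\le\|x_0\|+E_n+2\sum_{s<n}\alpha_s\|x_{s,-1}^2\|\le130\sqrt rH^{11}\le\sqrt rH^{12}.
\]
For $n\ge n_0$, apply Lemma~\ref{l:keep} with $\Delta=\sqrt rH^{12}$.
\end{proof}

The next lemma removes the sigmoid and the parameters $a,b$ from the analysis.

\begin{lemma}[One discriminator step]\label{l:step}
At a step $t<T_2$, put $\ell=\ell_t$ and $\Phi=\phi(X)-\phi(Y)$. If $\|X\|,\|Y\|\le1$, $\|WX\|,\|WY\|\le m\ell$ and $\|\Phi\|\ge\ell^2/m^2$, then
\[
(W_{t+1}-W_t)/\eta_D=\dir(\Phi)\pm1/m .
\]
\end{lemma}

\begin{proof}
By \eqref{e:apriori}, both $|f(X)|$ and $|f(Y)|$ are at most $F:=2m^3\ell^3+\lambda\ell\le3m^{-6}$. Thus $s_X,s_Y=\frac12\pm\frac F4$, and $\mathbf g_W=\frac{3a}2(\Phi\pm Fm^4\|\Phi\|)$. In particular $\dir(\mathbf g_W)=\dir(\Phi)\pm6m^{-2}$ and $\|\mathbf g_W\|\ge\ell^2/(2m^3)$. From \eqref{e:grad} and $d\ge m^{24}$,
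\[
\frac{|\mathbf g_a|}{\|\mathbf g_W\|}\le\frac{\|W\|}{3a}\le m^{-2},\qquad
\frac{|\mathbf g_b|}{\|\mathbf g_W\|}\le\frac{\lambda Fm^3}{\ell^2}\le2\lambda m^3+\frac{\lambda^2m^3}\sigma\le2m^{-3}.
\]
The normalizing factor is therefore $(1+O(m^{-2}))\|\mathbf g_W\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{s:law}

\subsection{Stage 1: the discriminator finds the modes}

Define $\cE_t$ by
\begin{equation}\label{e:E}
W_{t+1}=W_t+\eta_D\bigl(\dir(x_{k_t}(t)^2)\,u_{k_t}^\top+\cE_t\bigr),
\end{equation}
omitting the first term in the parentheses if $k_t=0$. Always $\|\cE_t\|\le2$. Call a time $t$ \emph{strong} if, for every $k$, the quantity $\|W_tu_k\|_\infty$ is at least $2\ell_t/m$, and is at least $\ell_t/(8R)$ when $t\ge T_0$.

\begin{lemma}\label{l:err}
Whatever the correlations, $\|\cE_t\|\le2/m$ at each strong regular step with $\nu_t=0$. If $t\le T_1$ and all earlier times are strong, then $\sum_{s<t}\|\cE_s\|=\tO(m^{-1/8})t$. If also $t\le T_0$, this sum is $\tO(\gamma)t$.
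\end{lemma}

\begin{proof}
At a strong regular step with $\nu_t=0$, (G1) and (G2) give $\|Y\|\le2/\sqrt d$ and $\|WX\|,\|WY\|\le m\ell_t$. Thus $\|\phi(Y)\|\le2m^2\ell_t^2/\sqrt d$, while $\|\phi(X)\|\ge4\ell_t^2/m^2$. Lemma~\ref{l:step} and \eqref{e:dir} give the first claim. For $t\le T_0$, (G3) and (G4) show that only $\tO(\gamma)t$ steps are irregular or have $\nu_s>0$. This gives the last claim.

At a strong regular step $s\ge T_0$ we have $\|W\|\le2\ell_s$, so $\|\phi(Y)\|\le256R^2\|Y\|^3\|\phi(X)\|$. We deduce
\[
\|\cE_s\|\le1/m+16R\|Y_s\|.
\]
Indeed, this follows from Lemma~\ref{l:step} if $\|Y_s\|\le1/(8R)$, and from $\|\cE_s\|\le2$ otherwise. Finally $\|Y_s\|\le\eta_G(\nu_s+1/m)$. Summing with (G3) and (G4), and using $\eta_GT_1/m_G\le2m^{-1/8}$, proves the remaining claim.
\end{proof}

\begin{lemma}\label{l:disc}
Under Assumption~\ref{a:data}, w.h.p.\ the indices $i_k$ are distinct and
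\begin{equation}\label{e:W}
\frac{W_t}{\eta_Dt}=\sum_kp_ke_{i_k}u_k^\top\pm\tO(m^{-1/8})\qquad(T_0\le t\le T_1).
\end{equation}
\end{lemma}

\begin{proof}
For $k\ne l$ write $x_l(0)=\rho x_k(0)+\sqrt{1-\rho^2}\,g'$, with $|\rho|\le\gamma$ and $g'$ a standard Gaussian independent of $x_k(0)$. Since $2\gamma R<R^{-3}$, (G2) forces $i_l=\argmax_ig'_i$. This maximizer equals $i_k$ with probability $1/m$. A union bound gives distinctness.

By \eqref{e:E}, the vector $x_k(t)$ obeys \eqref{e:race} with
\begin{equation}\label{e:Drace}
\mu_t=\mathbf 1\{k_t=k\}/m,\qquad \|\zeta_t\|\le(\|\cE_t\|+\gamma)/m .
\end{equation}
Suppose that all times before $t\le T_1$ are strong. Apply Lemma~\ref{l:race} up to time $t$, with $r=m$, $H=R^3$, leading coordinate $i_k$, and $M_0$ the second largest entry of $x_k(0)$. By (G3), $n_0=\tO(m^{3/2})<T_0$. Lemma~\ref{l:err} therefore gives
\[
E_n=\tO(\gamma\sqrt m)=\tO(m^{-\theta})\le H^{-6}\quad(n\le n_0),\qquad E_n=\tO(m^{-1/8})S_n\quad(n\ge n_0).
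\]
We obtain $x_{k,i_k}(t)\ge R^{-3}$, which makes $t$ strong if $t\le t_*$. Together with (G3), we also obtain
\begin{equation}\label{e:x}
x_k(t)=\frac tm\bigl(p_ke_{i_k}\pm\tO(m^{-1/8})\bigr)\qquad\text{if }t\ge t_*,
\end{equation}
which makes $t$ strong in the other case. This closes the induction.

Now sum \eqref{e:E}. For $t\ge T_0$, the matrix $W_0$ and the first $t_*$ steps contribute $O(m^{-1/2})\eta_Dt$, by \eqref{e:apriori}. For later steps, \eqref{e:x} gives $\dir(x_k^2)=e_{i_k}\pm\tO(m^{-1/8})$. Lemma~\ref{l:err} and (G3) then yield \eqref{e:W}.
\end{proof}

\subsection{Stage 2: each generator neuron selects a mode}

Let $\hat U$ be a deterministic matrix with orthonormal columns $\hat u_1,\dots,\hat u_K$, and let $p\in[1/R,1]^K$. Given indices $i_k$ that depend only on $W_0$, put
\[
\bar A=\sum_kp_ke_{i_k}\hat u_k^\top,\qquad \Xi_t=W_t/(\eta_Dt)-\bar A.
\]
For neuron $j$, write $g=v_j^{(0)}/\sigma_G$ and $\chi_k=p_k^3|\langle\hat u_k,g\rangle|$. Its \emph{label} is $\kappa(j)=\argmax_k\chi_k$. The labels are i.i.d.\ with law $q$. Call $j$ \emph{good} if all of the following hold, and \emph{bad} otherwise.
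\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item It is not activated before $T_0$, and before $T_2$ it is activated only by $z=e_j$.
\item $|N_j(t)-\pi_jt|\le\delta^2\pi_jt$ for all $t\ge T_1$.
\item $\|\hat U^\top g\|\ge\delta^2$, and $\chi_l\le(1-\delta^2)\chi_{\kappa(j)}$ for $l\ne\kappa(j)$.
\item If its first activation is at a step $t\in[T_0,T_1)$, then $\|\Xi_tg\|\le\delta^{-2}\|\Xi_t\|$.
\end{enumerate}

\begin{lemma}\label{l:gen}
Each neuron is bad with probability $\tO(\delta^2)$. If the $i_k$ are distinct and $\|\Xi_t\|=\tO(m^{-1/8})$ on $[T_0,T_1]$, then every good neuron satisfies
\[
v_j^{(T_1)}=\eta_GN_j(T_1)\bigl(\hat u_{\kappa(j)}\pm\tO(m^{-1/20})\bigr).
\]
\end{lemma}

\begin{proof}
Condition (a) fails with probability $O(R/m+\gamma m^{1/4})$. By \eqref{e:doob}, (b) fails with probability at most $R\delta^{-4}m^{-1/8}$. Condition (c) fails with probability $O(K^2\delta^2)$, since each $\log(\chi_k/\chi_l)$ has density bounded by an absolute constant. For (d), condition on all samples and all initial parameters except $v_j^{(0)}$. This determines $\Xi_t$ at the first activation of $j$. As $\E_g\|\Xi_tg\|^2=\|\Xi_t\|^2$, (d) fails with probability at most $\delta^4$.

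Fix a good neuron with current weight $v$, and put $x=\hat U^\top v$. We have $\bar A^\top(\bar Av)^2=\hat U(p^3x^2)$, whose norm is at least $R^{-4}\|x\|^2$. Suppose that $\|\Xi_t\|\le\beta'\le1$ and $\|\Xi_tv\|\le\beta'\|x\|$. Replacing $\bar A$ by $\bar A+\Xi_t$ then changes this vector by at most $7\beta'\|x\|^2$. So the direction in \eqref{e:gen} is
\begin{equation}\label{e:pow}
\hat U\dir(p^3x^2)\pm\tO(\beta').
\end{equation}
At the first activation, (c) and (d) allow $\beta'=\tO(\delta^{-4}m^{-1/8})$. At later activations before $T_1$ we may take $\beta'=\tO(m^{-1/8})$. To see this, note that the entries of $\dir(p^3x^2)$ are nonnegative and sum to at least $1$. Inductively, after $n\ge1$ activations, $\sum_kx_k\ge n\eta_G/2$ and $\|v\|\le2n\eta_G$. Hence $\|v\|\le4\sqrt K\|x\|$, as required.

The vector $\tilde x=p^3x/\eta_G$ thus follows \eqref{e:race}, with $\mu=\|p^6x^2\|/\|p^3x^2\|\in[R^{-3},1]$. Start counting just after the first activation. By (G1) and \eqref{e:pow},
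\[
\tilde x_0=\mu\dir(\chi^2)\pm\tO(\delta^{-4}m^{-1/8}),\qquad E_n=\tO(m^{-1/8})S_n .
\]
Let $\bar L\in[R^{-4},1]$ be the largest entry of $\mu\dir(\chi^2)$. By (c), its other entries lie in $[0,(1-\delta^2)\bar L]$. Lemma~\ref{l:race} applies with $r=K$, $M_0=(1-\delta^2/2)\bar L$ and $H=4R^4\delta^{-2}$. Its condition on $E_n$ holds because $H^{19}m^{-1/8}=\tO(m^{-1/10})$.

For $n\ge m^{1/16}$ the lemma gives
\[
\Delta_n/S_n=\tO(m^{12/1000-1/16})=\tO(m^{-1/20}).
\]
From then on, \eqref{e:pow} equals $\hat u_{\kappa(j)}\pm\tO(m^{-1/20})$. By (b), $N_j(T_1)\ge m^{1/8}/(2R)$, so the earlier activations form a fraction $\tO(m^{-1/16})$ of the total. Summing the updates proves the lemma.
\end{proof}

\subsection{Proof of the theorem}

Let $U$ have columns $u_k$, and take $\hat U=U(U^\top U)^{-1/2}$. Then
\[
\|U-\hat U\|=\|(U^\top U)^{1/2}-I\|\le\|U^\top U-I\|\le K\gamma.
\]
So Lemma~\ref{l:disc} supplies the hypothesis of Lemma~\ref{l:gen}, and every good neuron has $\dir(v_j^{(T_1)})=u_{\kappa(j)}\pm\tO(m^{-1/20})$. Put $Q_k=\sum_{j:\kappa(j)=k}\pi_j$. Its mean is $q_k\pm\gamma$ and its variance is at most $R/m_G$. By Chebyshev's and Markov's inequalities, w.h.p.
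\begin{equation}\label{e:mass}
Q_k=q_k\pm\delta^2\quad\text{for all }k,\qquad \sum_{j\text{ bad}}\pi_j=\tO(\delta^2).
\end{equation}
Latents that are not one-hot have probability at most $\gamma$, and the $\eps$-balls around the modes are disjoint. The sum in Theorem~\ref{thm:law} is therefore $\tO(\delta^2)\le\eps$. \qed

\section{Proof of Theorem~\ref{thm:learn}}\label{s:learn}

We continue on the events of Appendix~\ref{s:law}. Now $p=(1-p_0)/K$ denotes the common weight, and $q_k=1/K$. Relabel the rows so that $i_k=k$, and put $A_t=W_t/(p\eta_Dt)$. Write row $k\le K$ of $A_t$ as $y_k(t)u_k+\xi_k(t)$, with $\xi_k(t)\perp u_k$. For $t\in[T_1,T_2]$ we have $1-\tau_t\ge1/(2R)$, and by (b),
\begin{equation}\label{e:len}
\eta_GN_j(t)=(1\pm2\delta^2)\tau_t\qquad\text{for every good }j.
\end{equation}

\subsection{Induction hypothesis}

Let $\omega_t=R^{C_2}\delta^2(1-\tau_t)^{-C_1}$, where the absolute constants $C_1,C_2$ are chosen below. For small enough $c$ we have $30\omega_t\le\delta$. We prove the following for all $t\in[T_1,T_2]$.
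\begin{enumerate}[label=(H\arabic*),itemsep=1pt]
\item $1/10\le y_k(t)\le2$, and $y_k(t)\ge1/2$ if $\tau_t\le1/5$.
\item $\|\xi_k(t)\|\le\omega_t$, and the block of rows $i>K$ of $A_t$ has norm at most $\delta$.
\item $\|v_j^{(t)}/\tau_t-u_{\kappa(j)}\|\le30\omega_t$ for every good $j$.
\end{enumerate}
At $T_1$ these follow from Lemmas~\ref{l:disc} and~\ref{l:gen} and \eqref{e:len}. The $O$ and $\tO$ terms below use only the bound $30\omega_t\le\delta$. Their constants are therefore independent of $C_1$ and $C_2$.

\subsection{Stage 3: training with feedback}

Put $l_t=\kappa(j)$ if $z_t=e_j$, and $l_t=0$ if $z_t$ is not one-hot. A step is \emph{clean} if it is regular and its neuron is good. Define $I_{kl}^{\pm}=(1+\tau_t^{\pm6}y_l^4/y_k^4)^{-1/2}$, with value $0$ if $y_k=0$, and set
\[
I_k(t)=\begin{cases}
1&(k_t,l_t)=(k,k),\\
I_{kl}^+&(k_t,l_t)=(k,l),\ l\notin\{0,k\},\\
-I_{kl}^-&(k_t,l_t)=(l,k),\ l\notin\{0,k\},\\
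0&\text{otherwise,}
\end{cases}
\qquad J_k(t)=\mathbf 1\{l_t=k\}\frac{\tau_t\omega_t}{1-\tau_t}.
\]

\begin{lemma}\label{l:fb}
Suppose \textnormal{(H1)--(H3)} hold at time $t$. A good neuron $j$ activated at step $t$ moves by $\eta_G\bigl(u_{\kappa(j)}\pm(20\omega_t+\tO(\delta^2))\bigr)$. If the step is clean, then in $(W_{t+1}-W_t)/\eta_D$:
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=1pt]
\item row $k\le K$ has component $I_k(t)\pm\tO(\delta)$ along $u_k$;
\item its component orthogonal to $u_k$ has norm at most $C_0J_k(t)+\tO(\delta^2)$, with $C_0$ absolute;
\item the block of rows $i>K$ has norm $\tO(\delta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $t$. Let $l=\kappa(j)$, $\hat v=v_j/\tau$ and $\hat y=(A\hat v)_l=y_l\pm3\delta$. The vectors $(Au_k)_{-k}$ and $(A\hat v)_{-l}$ have norm $\tO(\delta)$. Squaring gives
\[
(Au_k)^2=y_k^2e_k\pm\tO(\delta^2),\qquad (A\hat v)^2=\hat y^2e_l\pm\tO(\delta^2).
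\]
Hence $A^\top(A\hat v)^2=\hat y^2(y_lu_l+\xi_l)\pm\tO(\delta^2)$. The first claim follows from \eqref{e:dir} and \eqref{e:gen}.

At a clean step with $X=u_k$,
\[
\frac{\phi(X)-\phi(Y)}{(p\eta_Dt)^2}=P\pm\tO(\delta^2),\qquad P=y_k^2e_ku_k^\top-\tau^3\hat y^2e_l\hat v^\top .
\]
Up to $O(\delta)$, the norm $\|P\|$ equals $(y_k^4+\tau^6y_l^4)^{1/2}$ if $k\ne l$, and $y_k^2(1-\tau^3)$ if $k=l$. In both cases $\|P\|\ge(1-\tau)/200$. Also $\|Y\|\le\tau(1+\delta)\le1$ and $\|W\|\le2\ell_t$. Lemma~\ref{l:step} thus applies, and
\[
(W_{t+1}-W_t)/\eta_D=P/\|P\|\pm\tO(\delta^2).
\]
This gives (i) and (iii). Only row $l$ of $P$ has a component orthogonal to its mode, and that component has norm at most $30\tau^3\hat y^2\omega_t$. This gives (ii).
\end{proof}

\begin{lemma}\label{l:conc}
W.h.p., for all $t\in[T_1,T_2]$, only $\tO(\delta^2)t$ of the first $t$ steps are not clean. Moreover, each of $\sum_{T_1\le s<t}I_k(s)$ and $\sum_{T_1\le s<t}J_k(s)$ is within $T_1/m$ of the sum of the conditional means of its terms given the past.
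\end{lemma}

\begin{proof}
Irregular steps are bounded by (G3). Since $N_j(t)$ is binomial, for $t\ge T_1$ we have
\[
\E\sum_{j\text{ bad}}N_j(t)\le\sum_j\bigl(\Pr[j\text{ bad}]\,\pi_jt+\sqrt{\pi_jt}\,\bigr)\le t\bigl(\tO(\delta^2)+\sqrt{m_G/t}\,\bigr)=\tO(\delta^2)t.
\]
Apply Markov's inequality at the $O(\log m)$ times $2^iT_1\le2T_2$, and use monotonicity between them.

The labels depend only on the initialization. So $I_k$ and $J_k$ are adapted, and they are bounded by $1$ whether or not the induction hypothesis holds. By Doob's inequality, the second claim fails with probability at most $2Km^2T_2/T_1^2\le2Km^2/m_G$.
\end{proof}

\subsection{Proof of the induction hypothesis}

Work on the event of Lemma~\ref{l:conc}, and assume (H1)--(H3) on $[T_1,t)$.

\paragraph{(H1).} Given the past, $(k_s,l_s)=(k,l)$ has probability $pQ_l$. By \eqref{e:mass}, the conditional mean of $I_k(s)$ is $p\bar I_s\pm\tO(\delta^2)$, where
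\[
\bar I_s=\frac1K\Bigl(1+\sum_{l\ne k}(I_{kl}^+-I_{kl}^-)\Bigr).
\]
As $\tau_s\le1$, we have $I_{kl}^+\ge I_{kl}^-$, so $\bar I_s\in[0,1]$. If $\tau_s\le1/5$, then $y_l/y_k\in[1/4,4]$. In that case $I_{kl}^+\ge0.99$ and $I_{kl}^-\le0.13$, so $\bar I_s\ge3/4$. A step that is not clean moves $W/\eta_D$ by at most $1$. Summing Lemma~\ref{l:fb}(i) therefore gives
\[
y_k(t)=\frac1t\Bigl(T_1+\sum_{T_1\le s<t}\bar I_s\Bigr)\pm\tO(\delta).
\]
The main term lies between $\frac34\min\{1,1/(5\tau_t)\}$ and $1$. This proves (H1).

\paragraph{(H2).} By Lemma~\ref{l:fb}(iii), the rows $i>K$ of $A_t$ have total norm $\tO(\delta^2)\le\delta$. Next we use $Q_k\le2p$ and compare a left Riemann sum of an increasing function with its integral:
\[
\frac1{pt}\sum_{T_1\le s<t}Q_k\frac{\tau_s\omega_s}{1-\tau_s}
\le\frac{2\tau_t}t\sum_{s<t}\frac{\omega_s}{1-\tau_s}
\le2R^{C_2}\delta^2\int_0^{\tau_t}\frac{d\tau}{(1-\tau)^{C_1+1}}\le\frac{2\omega_t}{C_1}.
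\]
Lemmas~\ref{l:fb}(ii) and~\ref{l:conc} now give $\|\xi_k(t)\|\le2C_0\omega_t/C_1+\tO(\delta^2)$. Take $C_1=4C_0$, and take $C_2\ge1$ large enough that the $\tO(\delta^2)$ terms here and in the next paragraph are at most $\omega_t/2$. This proves (H2).

\paragraph{(H3).} By (a), a good neuron moves only when $z=e_j$. Since $\omega_s$ increases, Lemmas~\ref{l:gen} and~\ref{l:fb} give
\[
v_j^{(t)}=\eta_GN_j(t)\bigl(u_{\kappa(j)}\pm(20\omega_t+\tO(\delta^2))\bigr).
\]
Together with \eqref{e:len}, this proves (H3).

\subsection{Proof of the theorem}

By \eqref{e:mass}, the good neurons with label $k$ have mass $1/K\pm\tO(\delta^2)$. With (H3), this proves the first claim.

At time $T_2$, transport these outputs to $u_k$, up to mass $1/K$ for each $k$. The cost is at most $\eps/2+2\delta$. The remaining mass is $\tO(\delta^2)$, and moving an output $Y$ to any mode costs at most $1+\|Y\|$. Good neurons have norm at most $1$, so it remains to bound the contribution of the other outputs to $\E\|Y\|$.

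Each activation moves a neuron by at most $\eta_G$. By Markov's inequality, w.h.p.\ latents that are not one-hot cause at most $R\gamma T_2$ activations in total. Using Lemma~\ref{l:conc} and $\eta_GT_2\le m_G$, we get
\[
\sum_{j\text{ bad}}\pi_j\|v_j^{(T_2)}\|=\tO(\delta^2),\qquad
\E_z\bigl[\|G^{(T_2)}(z)\|\mathbf 1\{z\text{ not one-hot}\}\bigr]\le\frac\gamma{m_G}\sum_j\|v_j^{(T_2)}\|\le3\gamma .
\]
The total cost is $\eps/2+2\delta+\tO(\delta^2)\le\eps$. \qed

\section{Proofs of the negative results}\label{s:neg}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Put $\rho=\langle u_1,u_2\rangle$ and $B=m^{\theta/20}\le m^{1/80}$. Besides (G1)--(G4), the following hold w.h.p.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For all $t\le t_*$, $\nu_t=0$ and $|n_1(t)-n_2(t)|\le m$.
\item The empirical distribution function of the entries of each $x_k(0)$ is uniformly within $R/\sqrt m$ of the Gaussian one.
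\item The largest of the $2m$ initial entries, say $g_*=x_{1,i}(0)$, exceeds all the others by at least $R^{-3}$.
\end{enumerate}
For (i), use a union bound and Kolmogorov's inequality. For (ii), the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} bounds the probability of a uniform deviation above $x$ by $2e^{-2mx^2}$. For (iii), write $x_2(0)=\rho x_1(0)+\sqrt{1-\rho^2}\,g'$. The argument for (G2) gives a gap $R^{-2}$ among the independent entries of $(x_1(0),g')$, and $\|x_2(0)-g'\|_\infty\le2\rho R$ w.h.p.

Let $\alpha_k(t)=\mathbf 1\{k_t=k\}/(m\|x_k(t)^2\|)$. While times are strong, Lemma~\ref{l:err} and (i) give, up to time $t_*$ and with $l=3-k$,
\begin{equation}\label{e:two}
x_k(t+1)=x_k+\alpha_kx_k^2+\rho\alpha_lx_l^2+\zeta_k(t),\qquad \sum_t\|\zeta_k(t)\|\le3m^{-1/4}.
\end{equation}
No entry can then drop by more than $3m^{-1/4}$ over any interval. By (G2) and induction, all times up to $t_*$ are strong, $\|x_k^2\|\ge\sqrt m/10$, and $\alpha_k\le10m^{-3/2}$.

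\paragraph{Stage 1: one entry grows first.} Let $t'$ be the first time an entry reaches $B$, capped at $t_*$. For $t\le t'$, all entries lie in $[-R-1,B+1]$. Put $\Gamma_k(t)=\sum_{s<t}\alpha_k(s)$. The largest entry $L\ge1$ of $x_k$ satisfies $L(t+1)\ge L(1+\alpha_kL)(1-\|\zeta_k\|)$. Hence
\[
\prod_{s<t}\bigl(1+\alpha_k(s)L(s)\bigr)\le B,\qquad \Gamma_k(t)\le2\log B\le R.
\]
Consider an entry $x$ of $x_k$ with initial value $g$, and set $r=x(1-\Gamma_kg)-g$. Let $e$ be the corresponding entry of $\rho\alpha_lx_l^2+\zeta_k$. Then $r(0)=0$ and
\[
r(t+1)=(1+\alpha_kx)r-\alpha_k^2x^2g+e\,(1-\Gamma_k(t+1)g).
\]
The absolute values of the last two terms sum over time to $\tO(B^2m^{-1/4})$. Thus $|r|=\tO(B^3m^{-1/4})$. For the largest initial entry of $x_k$, this gives $1-\Gamma_kg\ge1/(B+1)$, and the same bound follows for smaller $g$. Consequently every entry satisfies
\begin{equation}\label{e:ric}
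x=\frac g{1-\Gamma_kg}\pm\tO(B^4m^{-1/4}).
\end{equation}

Let $\psi_\Gamma(g)=\min\{2B,|g|/(1-\Gamma g)_+\}^4$ and $F(\Gamma)=(\E_{g\sim\mathcal N(0,1)}\psi_\Gamma(g))^{1/2}\in[1/3,4B^2]$. The function $\psi_\Gamma$ is monotone on each half-line, is bounded by $16B^4$, and is $O(B^5)$-Lipschitz in $\Gamma$. By \eqref{e:ric} and (ii), $\|x_k^2\|/\sqrt m=F(\Gamma_k)\pm\tO(B^7m^{-1/4})$. Multiplying by $\alpha_k$ and summing gives
\[
\frac{n_k(t)}{m^{3/2}}=\int_0^{\Gamma_k(t)}F(\Gamma)\,d\Gamma\pm\tO(B^7m^{-1/4}).
\]
It follows that $t'=\tO(B^2m^{3/2})<t_*$. By (i), it also follows that $|\Gamma_1-\Gamma_2|\le m^{-1/8}$.

At $t'$ some entry has reached $B$, so \eqref{e:ric} forces $\Gamma_1,\Gamma_2\ge1/(2R)$. By (iii), every entry other than $x_{1,i}$ has
\[
1-\Gamma_kg\ge(1-\Gamma_1g_*)+\Gamma_1R^{-3}-Rm^{-1/8}\ge R^{-4}/3.
\]
All these entries are therefore at most $M:=4R^5<B$ in absolute value at time $t'$, and $x_{1,i}(t')\ge B$.

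\paragraph{Stage 2: the same neuron captures the second mode.} Once $x_{k,i}\ge B$, this entry stays above $B/2$ until $t_*$. By \eqref{e:two}, its reciprocal then falls at each step by at least $\alpha_k/2-O(\|\zeta_k\|/B^2)$. So the sum of the remaining $\alpha_k$ before $t_*$ is at most $4/B$. This applies to $k=1$ from time $t'$ on.

Suppose that all entries with index different from $i$ are at most $2M$ in absolute value on $[t',t)$, where $t\le t_*$. Let $t''\ge t'$ be the first time that $x_{2,i}\ge B$, capped at $t$. With sums over $[t',t'')$, equation \eqref{e:two} gives $\rho\sum\alpha_1x_{1,i}^2\le2B$. Thus
\[
\frac{n_1(t'')-n_1(t')}m=\sum\alpha_1\|x_1^2\|\le\frac{2B}\rho+\frac{16M^2\sqrt m}B .
\]
By (i), the same bound plus $2$ holds for $n_2$. Since $\alpha_2\le10m^{-3/2}$ and $\rho\sqrt m\ge m^\theta\ge B^2$, we get $\sum\alpha_2=\tO(1/B)$. The interval $[t'',t)$ adds at most $4/B$. Hence
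\[
\sum_{t'\le s<t}\bigl(\alpha_1(s)+\alpha_2(s)\bigr)=\tO(1/B).
\]
The entries with index different from $i$ therefore move by only $\tO(1/B)<M$, and the supposition persists up to $t_*$. By \eqref{e:dir} and \eqref{e:two}, for both $k$,
\[
\Bigl\|x_k(t_*)-\frac{n_k(t_*)}me_i\Bigr\|\le\|x_k(t')\|+\frac{t'}m+\tO\Bigl(\frac{\sqrt m}B\Bigr)+\frac{\rho t_*}m+1=\tO(B^2\sqrt m)\le m^{5/8}.
\]

\paragraph{Stage 3: the generator follows.} From time $t_*$ on, repeat the induction of Lemma~\ref{l:disc}. Replace $\gamma$ by $\rho\le m^{-1/4}$ in \eqref{e:Drace}, and use Lemma~\ref{l:keep} with $n_0=t_*$, $\Delta=m^{5/8}$ and $\beta=\tO(m^{-1/8})$. This yields \eqref{e:x} and \eqref{e:W} with $i_1=i_2=i$, that is,
\[
W_t/(\eta_Dt)=\tfrac12e_i(u_1+u_2)^\top\pm\tO(m^{-1/8})\qquad(T_0\le t\le T_1).
\]
Apply Lemma~\ref{l:gen} with the single direction $\hat u_1=\dir(u_1+u_2)$ and weight $\|u_1+u_2\|/2$. All good neurons point within $\eps$ of $\hat u_1$. By Markov's inequality, w.h.p.\ the bad ones have mass $\tO(\delta^2)\le\eps$. \qed

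\subsection{Proof of Proposition~\ref{p:sgda}}

W.h.p., $\|W_0\|\le2\sigma\sqrt{md}$, $\|W_0u_k\|\le R\sigma\sqrt m$ and $\|v_j^{(0)}\|\le2/\sqrt d$ for all $k,j$. Suppose that $|a|\le2$, $\|W-W_0\|\le\sigma\sqrt m$ and $\max_j\|v_j\|\le3/\sqrt d$ before time $t$. Then $\|WX\|,\|WY\|=\tO(\sigma\sqrt m)$ at those steps, so
\[
\|\mathbf g_W\|=\tO(\sigma^2m),\qquad |\mathbf g_a|,\ \|\mathbf g_{v_j}\|=\tO(\sigma^3m^{3/2}\sqrt d).
\]
If $\eta t\le m^5\sqrt d=1/(m\sigma)$, the total movement of $W$ is $\tO(\sigma)$. That of $a$ and of each $v_j$ is $\tO(\sigma^2\sqrt{md})\le1/\sqrt d$. The three bounds thus hold at time $t$, and induction finishes the proof. \qed

\end{document}
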